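# HOW MANY COVARIATES CAN CROSS-VALIDATION COUNT? A SHARP BOUND FOR KERNEL REGRESSION ON THE TORUS

Claude

*Autonomous unpublished manuscript*

> Leave-one-out cross-validation of a kernel regression estimate can choose both the bandwidth and the number $d_0$ of ordered covariates. Zhang proved consistency for a search confined to $d^2=o(\log n)$ and regarded this restriction as nearly unavoidable. We search up to $d=n$, allow wide bandwidths, and let $d_0\le n/2$ grow faster than every power of $\log n$. The covariates are independent and uniform with periodic distances, the response is bounded, and the kernel is proportional to $(1-\|u\|^2)_+^a$ with $a>5$. In this setting, regression functions for which the rule is consistent exist if and only if $d_0^3=o(n^2\log n)$. The lower bound assumes no smoothness or structure. It is attained by a class of functions with many weak covariates, although the fitted regression is then inconsistent. For this class, at the boundary, the selection error converges in law to the minimizer of a two-sided Gaussian random walk.

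*AMS subject classifications.* Primary 62G08; secondary 62G20.
*Key words and phrases.* Cross-validation, curse of dimensionality, kernel estimate, order selection.

## 1. Introduction.

Suppose that the covariates of a nonparametric regression come in a given order and that only the first $d_0$ matter. Zhang [18] showed that $d_0$ is estimated consistently by minimizing the cross-validation (CV) score of a kernel estimate over the dimension $d$ and the bandwidth $h$. His search is limited to $d^2=o(\log n)$. He argued that this is almost necessary, and concluded that the method can handle only very few covariates. His argument concerns bandwidths for which the regression estimate is consistent. Selection, however, requires only that the scores be correctly ranked. We ask how large $d_0$ can be before the ranking fails.

For a uniform periodic design, a bounded response and a family of smooth spherical kernels, the answer is governed by

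$$\rho_n=\frac{d_0^3}{n^2\log n}.$$

Under assumptions (A) to (D) below, CV is inconsistent for every sequence of regression functions unless $\rho_n\to0$. Its probability of success tends to zero if $\rho_n\to\infty$. If $\rho_n\to0$, it is consistent for a class that includes single-index models with $d_0$ equally important covariates.

Other consistency results for kernel CV, such as Cheng and Tong [4], Yao and Tong [16] and Hall, Li and Racine [11], keep the dimension fixed. Lafferty and Wasserman [12] and Bertin and Lecué [1] use other procedures and let the number of candidates grow, with a bounded number of relevant ones. Comminges and Dalalyan [5] show that the number of relevant covariates recoverable uniformly over a Sobolev class is of order $\log n$. Theirs is a worst-case bound for all procedures. Ours is a best-case bound for one procedure, and neither implies the other. Zavatone-Veth and Pehlevan [17] study the kernel estimate itself for $d$ proportional to $\log n$, by methods of statistical physics. We know of no earlier threshold for exact order selection by kernel CV with polynomially many relevant covariates.

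Two features of our results have precedents. The first is that only marginal effects survive in high dimension. El Karoui [7] and Zhu, Zhang, Yao and Shao [19] obtain reductions of this kind by expanding a kernel about the typical interpoint distance. The window chosen by CV lies far in the tail of the distance distribution, so a different expansion is needed here. The second is a random walk limit, which Shibata [14] and Woodroofe [15] found for parametric criteria such as AIC.

To fix notation, let $(X_i,Y_i)$, $i\le n$, be iid copies of $(X,Y)$, where $X=(X(1),X(2),\ldots)$. Using the first $d$ coordinates only, put

$$\hat m_{d(-i)}(x)=\frac{\sum_{j\ne i}Y_jK((X_j-x)/h)}{1+\sum_{j\ne i}K((X_j-x)/h)},\qquad 
\hat\Delta_n(d,h)=\frac1n\sum_{i=1}^n\big(Y_i-\hat m_{d(-i)}(X_i)\big)^2 .$$

This is the criterion of [18] with weight function 1. We deal with the boundary by wrapping instead of trimming.

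Section 2 proves the lower bound and the matching consistency theorem. Section 3 gives the limit law at the boundary and two examples. Section 4 comments on the scope of the results. All lemmas are proved in the Appendix.

## 2. The reach of cross-validation.

Positive constants $c,C$ may change from line to line and are free of $n,d,h$. Statements are for large $n$, and $\|\cdot\|_q$ is the $L^q$ norm. The following assumptions are in force throughout.

(A) The $X(j)$ are independent and uniform on $[0,1)$. Coordinate differences are reduced modulo 1 to $[-\frac12,\frac12)$.

(B) $Y=m(X)+\varepsilon$, where $|m|\le C$ and $m$ depends only on the first $d_0$ coordinates. Both $m$ and $d_0$ may vary with $n$. The error is independent of $X$ and has a fixed bounded law with mean 0 and variance $\sigma^2>0$.

(C) $K$ is the density on $R^d$ proportional to $(1-\|u\|^2)_+^a$, for a fixed $a>5$.

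(D) $d_0\le n/2$ and $\log d_0/\log\log n\to\infty$.

The function $m$ need not be continuous or periodic.

THE SELECTION RULE. Let $(\hat d,\hat h)$ minimize $\hat\Delta_n$ over

$$\Omega_n=\big\{(d,h):\ 1\le d\le n,\ \ n\mathbf P(\|X_1-X_2\|<h)\ge1,\ \ h^2\le d/12\big\},$$

where the norm uses $d$ coordinates. Since $d/12$ is the mean squared distance, the windows hold on average anything from about one observation to about half the sample.

Write $m_d=\mathbf E[m(X)\mid X(1),\ldots,X(d)]$, $v_d=\operatorname{Var}m_d$ and $v=\operatorname{Var}Y$. Let $U=X_2-X_1$ and define

$$\phi(u)=\sqrt{180}\,\big(\tfrac1{12}-u^2\big),\qquad b_j=\mathbf E\big[m(X_1)m(X_2)\phi(U(j))\big],\qquad B_d=\sum_{j\le d}b_j .$$

The $\phi(U(j))$ are iid with mean 0 and variance 1. The number $b_j$ depends only on the marginal regression of $Y$ on $X(j)$, and $|B_d|\le v_d$ by (A.3) below.

We replace $h$ by $z=\sqrt{180/d}\,(d/12-h^2)\ge0$. Then $K(U/h)$ is proportional to $(S_d-z)_+^a$, where $S_d=d^{-1/2}\sum_{j\le d}\phi(U(j))$. With $\mathcal N$ standard normal and $N=n-1$, define the following functions of $z$:

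$$p=1-\Phi(z),\qquad \zeta=\frac{\Phi'(z)}p,\qquad \psi(s)=\frac{(s-z)_+^a}{\mathbf E(\mathcal N-z)_+^a},$$

$$k=\frac N{\mathbf E\psi^2(\mathcal N)},\qquad \ell=\mathbf E\psi'(\mathcal N),\qquad \tau=\frac{\zeta}{\sqrt{d_0nk}} .$$

Here $k$ is the effective number of observations in a window, and $\tau$ will be the scale of the noise from one extra covariate. The Appendix verifies that

$$k\asymp np,\quad \ell\asymp\zeta\asymp1+z,\quad c\le\ell'\le1;\qquad \ell'\to1,\quad(\log k)'\sim-z\quad(z\to\infty).\tag{2.1}$$

Call $z\ge0$ *wide* if $np\ge d_0^{1/5}$. A *cell* is an interval of wide values of length at most $C/\zeta$. On a cell, $p,\zeta,k,\tau$ vary by bounded factors, and $O(\log n)$ cells cover the wide values. We write $O^*(x)$ for a quantity bounded in absolute value by $C(1+z)^Cx$. For wide $z$ this factor is $d_0^{o(1)}$, by (D). Finally, put

$$\hat\Gamma(d,z)=\hat\Delta_n(d,h)-\frac1n\sum_i(Y_i-\mathbf EY)^2,\qquad R=\mathbf E\hat\Gamma,\qquad Z=\hat\Gamma-R.$$

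The rule minimizes $\hat\Gamma$, and $v+R$ is the mean squared prediction error from $N$ observations.

LEMMA 1. *For each $\epsilon>0$, $\sup_{\Omega_n}|Z|=O_p(n^{-1/2+\epsilon})$.*

LEMMA 2. *Always $R(d,z)\ge-v_d$. For $\sqrt{d_0}\le d\le n$, the following also hold.*

(i) *If $(d,h)\in\Omega_n$, $np\le d_0^{1/4}$ and $v_d\le C\sqrt{d/d_0}$, then $R(d,z)\ge cd_0^{-1/4}$.*

(ii) *If $z$ is wide, then $(d,h)\in\Omega_n$. There is $\Lambda=\ell+O^*(k^{-1/2})$, not depending on $d$, such that*

$$R(d,z)=\frac vk\big\{1+O^*(k^{-1/2}+d^{-1/2})\big\}-2\Lambda\frac{B_d}{\sqrt d}+O^*\Big(\frac{v_d}d\Big)\tag{2.2}$$

*and, for $d<n$,*

$$R(d+1,z)-R(d,z)=-2\Lambda\Big(\frac{B_{d+1}}{\sqrt{d+1}}-\frac{B_d}{\sqrt d}\Big)+O^*\Big(\frac1{kd^{3/2}}+\frac1{d^2}+\frac{v_{d+1}-v_d}d\Big).\tag{2.3}$$

LEMMA 3. *Suppose that $\liminf\rho_n>0$, $d=d_0-O(1)$, and $m$ depends only on the first $d$ coordinates. Let $\mathcal F$ be generated by these coordinates of the sample and by the errors. Fix $J$. There are variables $\xi_1(z),\ldots,\xi_J(z)$ which, given $\mathcal F$, are iid with mean $0$, variance $s^2(z)$ and fourth moment at most $Cs^4(z)$. They have the following properties, uniformly over wide $z$.*

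(i) *$Z(d+j,z)-Z(d,z)=\xi_1+\cdots+\xi_j+o_p(\tau)$ for $j\le J$. Also $Z(d,z)=o_p(\tau d/\zeta^2)$.*

(ii) *With probability tending to $1$, $s\ge c\tau$.*

(iii) *Where $k\le n^{1/2}$, the conditional law of $\xi_1/s$ tends in probability to $N(0,1)$.*

We can now prove the lower bound.

THEOREM 1. *Assume* (A) *to* (D). *If $\liminf\rho_n>0$, then $\limsup\mathbf P(\hat d=d_0)<1$. If $\rho_n\to\infty$, then $\mathbf P(\hat d=d_0)\to0$.*

PROOF. Write $d=d_0$ and $B=B_d$. Let $\tilde z$ be the smallest minimizer of $\hat\Gamma(d,\cdot)$ within $\Omega_n$. It is $\mathcal F$-measurable. By (2.2), $R(d,0)=O(d^{-1/2})$. Lemmas 1 and 2(i) therefore give $np(\tilde z)>d^{1/4}$ with probability tending to 1. Since $(1+z)^C\sqrt p$ is bounded and $nd^{-3/2}\to0$, we have, uniformly over wide $z$,

$$O^*(d^{-2})=o(\tau),\qquad O^*(k^{-1}d^{-3/2})=o(\tau).\tag{2.4}$$

From now on evaluate functions of $z$ at $\tilde z$, and put $r=B\sqrt{nk}/d$. By (2.3), (2.4) and Lemma 3(i), for fixed $J$ and $j\le J$,

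$$\hat\Gamma(d+j,\tilde z)-\hat\Gamma(d,\tilde z)\le\xi_1+\cdots+\xi_j+Cj\tau r_++o_p(\tau).\tag{2.5}$$

If $\hat d=d_0$, all the left sides are nonnegative.

The optimality of $\tilde z$ limits $r$. Fix $\epsilon>0$, work on the event $r\ge\epsilon$, and put $\Xi=B/(\zeta\sqrt d)=r\tau d/\zeta^2$. The value $\tilde z+1/\zeta$ is wide, and by (2.1) moving to it increases $\Lambda$ by at least $c/\zeta$. Hence (2.2), (2.4) and Lemma 3(i) give

$$0\le\hat\Gamma(d,\tilde z+1/\zeta)-\hat\Gamma(d,\tilde z)\le C/k-c\,\Xi+o_p(\Xi).$$

Outside an event of vanishing probability, then, $k\Xi\le C$. This implies

$$r^2=B\cdot Bk\cdot nd^{-2}\le C\zeta nd^{-3/2}\le C\rho_n^{-1/2}.$$

Since $k\Xi=r\sqrt{dk/n}/\zeta$, it also implies $k\le C\zeta^2n/(\epsilon^2d)\le n^{1/2}$. So, with probability tending to 1,

$$\text{either}\quad r<\epsilon,\qquad\text{or}\quad r^2\le C\rho_n^{-1/2}\ \text{ and }\ k\le n^{1/2}.\tag{2.6}$$

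Take $j=1$ in (2.5). The moment bounds and the Paley–Zygmund inequality give $\mathbf P(\xi_1<-cs\mid\mathcal F)\ge c$. With Lemma 3(ii), this handles the first case of (2.6) when $\epsilon$ is small. In the second case $r$ is bounded and Lemma 3(iii) applies. Thus the right side of (2.5) is negative with probability bounded away from 0, which proves the first claim.

If $\rho_n\to\infty$, then (2.6) gives $r_+=o_p(1)$. Consequently

$$\mathbf P(\hat d=d_0)\le\mathbf P\big(\xi_1+\cdots+\xi_j\ge-s\ \text{ for all }j\le J,\ s>0\big)+o(1).$$

By the invariance principle for triangular arrays, the conditional probability of this event tends to 0 as $J\to\infty$, uniformly over centered laws of bounded kurtosis. □

To attain the bound, we spread the signal over all $d_0$ covariates.

(E) $|m_j-m_{j-1}|\le Cd_0^{-1/2}$ for all $j$, and $\max_{j\le d_0}|d_0b_j-\beta(j/d_0)|\to0$ for a continuous function $\beta$ on $[0,1]$.

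Set

$$Q(t)=t^{-1/2}\int_0^{t\wedge1}\beta(u)\,du,\qquad b=Q(1),\qquad L=\sqrt{\log(n^2/d_0)} .$$

THEOREM 2. *Assume* (A) *to* (E) *and $d_0\le n^{1-\epsilon}$ for some $\epsilon>0$. Suppose that $Q$ has a positive maximum, attained only at $t^*$. Then $\hat d/d_0\to t^*$ in probability. Moreover,*

$$\min_{\Omega_n}R\sim-2Q(t^*)L/\sqrt{d_0},\qquad R(\hat d,\hat z)\big/\min_{\Omega_n}R\to1\ \text{ in probability}.$$

PROOF. Uniformly in $d$, $B_d/\sqrt d=d_0^{-1/2}\{Q(d/d_0)+o(1)\}$. Let $q_n=\max_dB_d/\sqrt d$ and choose $z^*$ with

$$k(z^*)=k^*:=vL/(2q_n).$$

Then $k^*\asymp L\sqrt{d_0}$ and $z^*\sim L$. By (E), $v_d\le C\min(1,d/d_0)$. Lemma 1 and (2.2) give, uniformly over $\sqrt{d_0}\le d\le n$ and wide $z$,

$$\frac{k^*}v\big\{\hat\Gamma(d,z)+2q_n\ell(z^*)\big\}=\frac{k^*}k(1+o(1))-L\{\ell(z)-\ell(z^*)\}+L\ell(z)\Big(1-\frac{B_d}{q_n\sqrt d}\Big)+o_p(1).$$

Put $x=L(z-z^*)$. By (2.1), the sum of the first two terms tends to $e^x-x$ locally uniformly. It is at least $c|x|$ for $x<0$ and at least $\frac12e^{x/2}-x$ for $x>0$. The third term is nonnegative and vanishes when $d$ attains $q_n$.

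The minimum of $\hat\Gamma$ over these pairs is therefore $-2q_nL(1+o_p(1))$. At all other pairs, Lemmas 1 and 2 give $\hat\Gamma\ge-O_p(d_0^{-1/2})$, so they are not selected. It follows that

$$\hat z=z^*+o_p(1/L),\qquad B_{\hat d}\big/\sqrt{\hat d}=q_n(1+o_p(1)).\tag{2.7}$$

Since $Q$ is continuous and tends to 0 at $0$ and $\infty$, we get $\hat d/d_0\to t^*$. The assertions about $R$ follow from Lemma 1. □

Thus the best prediction error is $v-o(1)$, no better to first order than that of a constant. The order can nevertheless be found exactly.

LEMMA 4. *Assume* (E). *Let $I$ be a cell on which $k\le d_0^{3/5}$, and let $d\ne d'$ lie in $[d_0/2,2d_0]$. Then*

$$\Big\|\sup_{z\in I}|Z(d',z)-Z(d,z)|\Big\|_2\le C\tau|d-d'|^{1/2}.$$

*The oscillation of this difference over a subinterval of length $o(1/\zeta)$ is $o_p(\tau|d-d'|^{1/2})$.*

THEOREM 3. *Assume* (A) *to* (E). *Suppose that $Q$ attains its maximum only at $1$ and that $2\beta(1)>b>0$. If $\rho_n\to0$, then $\mathbf P(\hat d=d_0)\to1$. If $\rho_n=O(1)$, then $\hat d-d_0=O_p(1)$.*

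PROOF. Theorem 2 applies. Let $I=[z^*-1/L,z^*+1/L]$. By (2.3), uniformly for $z\in I$ and $d_0/2\le d\le2d_0$,

$$R(d+1,z)-R(d,z)=Ld^{-3/2}\{B_d-2db_{d+1}+o(1)\}.\tag{2.8}$$

Hence, for a small fixed $\delta>0$,

$$R(d_0+j,z)-R(d_0,z)\ge c|j|Ld_0^{-3/2},\qquad |j|\le\delta d_0 .$$

An interval of at most $2^r$ steps starting at $d_0$ splits into dyadic blocks, at most one of each length. Bound the maximum over blocks of a given length by the root of their sum of squares. Lemma 4 then gives

$$\Big\|\max_{|j|\le2^r\wedge\delta d_0}\ \sup_I|Z(d_0+j,z)-Z(d_0,z)|\Big\|_2\le C\tau(r+1)2^{r/2}.$$

On $I$ we have $\tau^2d_0^3/L^2\asymp\rho_n^{1/2}$. Chebyshev's inequality on each range $2^r\le|j|<2^{r+1}$, with Theorem 2 and (2.7), yields for every integer $q\ge0$

$$\mathbf P(|\hat d-d_0|\ge2^q)\le C\rho_n^{1/2}\sum_{r\ge q}(r+2)^22^{-r}+o(1).$$

Both claims follow. □

Example 1 below satisfies the conditions of Theorem 3. Applying Theorem 1 along subsequences, we obtain the main conclusion.

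COROLLARY. *Under* (A), (C) *and* (D), *a sequence of models satisfying* (B) *with $\mathbf P(\hat d=d_0)\to1$ exists if and only if $d_0^3=o(n^2\log n)$.*

## 3. The boundary case and some examples.

When $\rho_n$ has a positive limit, the drift and the noise of the criterion are comparable.

LEMMA 5. *Assume* (E) *and $\liminf\rho_n>0$. Let $z\to\infty$ be nonrandom and wide, with $k\le n^{1/2}$. For fixed $J$, the variables $\{Z(d+1,z)-Z(d,z)\}/(v\tau)$, $d_0-J\le d<d_0+J$, converge jointly to independent $N(0,4a/(2a-1))$ variables.*

THEOREM 4. *In the setting of Theorem* 3, *let $\rho_n\to\rho\in(0,\infty)$ and $v\to v_\infty$. Define*

$$\kappa_+=\Big(\frac{(2a-1)\,b}{4a\,v_\infty\sqrt{3\rho}}\Big)^{1/2},\qquad \kappa_-=\Big(\frac{2\beta(1)}b-1\Big)\kappa_+ .$$

*Let $(T_j)_{j\ge0}$ and $(T_{-j})_{j\ge0}$ be independent random walks from $0$, with steps $N(\kappa_+,1)$ and $N(\kappa_-,1)$ respectively. Then $\hat d-d_0$ converges in law to $\arg\min_{j\in\mathbb Z}T_j$. In particular,*

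$$\mathbf P(\hat d=d_0)\to\exp\Big\{-\sum_{j\ge1}\frac{\Phi(-\kappa_+\sqrt j)+\Phi(-\kappa_-\sqrt j)}j\Big\}.$$

PROOF. The order $\hat d$ minimizes $\hat\Gamma(\cdot,\hat z)$. For fixed $j$, replacing $\hat z$ by $z^*$ changes $\hat\Gamma(d_0+j,\hat z)-\hat\Gamma(d_0,\hat z)$ by $o_p(\tau)$. This follows from (2.7), (2.8) and Lemma 4.

Divide these differences by $v\tau\{4a/(2a-1)\}^{1/2}$. By Lemma 5, the centered steps become independent standard normals. By (2.8), the mean steps before scaling are asymptotic to $Ld_0^{-3/2}b$ on the right and $Ld_0^{-3/2}(2\beta(1)-b)$ on the left. Since $k^*\sim vL\sqrt{d_0}/(2b)$ and $L^2\sim\frac43\log n$, the scaled means tend to $\kappa_+$ and $\kappa_-$.

The limit has an almost surely unique minimizer, and $\hat d-d_0$ is tight by Theorem 3. This proves convergence in law. The last formula follows from the identity

$$\mathbf P(T_j>0\text{ for all }j\ge1)=\exp\Big\{-\sum_{j\ge1}\mathbf P(T_j\le0)/j\Big\}$$

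(Feller [9], Section XII.7), applied to each side. □

EXAMPLE 1. Let $g$ be bounded with two bounded derivatives and $\mathbf Eg'(\mathcal N)\ne0$. Let $\vartheta$ be positive and continuous on $[0,1]$, with $\int\vartheta^2=1$. Take

$$m(x)=g\Big(\sqrt{12/d_0}\,\sum_{j\le d_0}\vartheta(j/d_0)\big(x(j)-\tfrac12\big)\Big).$$

Changing one coordinate changes $m$ by $O(d_0^{-1/2})$. Taylor's formula and the central limit theorem give, uniformly in $j\le d_0$,

$$\mathbf E[m\mid X(j)]-\mathbf Em=\sqrt{12/d_0}\ \vartheta(j/d_0)\big(X(j)-\tfrac12\big)\mathbf Eg'(\mathcal N)+o(d_0^{-1/2}).$$

The periodic autocorrelation of $\sqrt{12}(x-\frac12)$ is $1-6|u|+6u^2$, whose integral against $\phi$ is $7\sqrt5/40$. So (E) holds with

$$\beta=\frac{7\sqrt5}{40}\{\mathbf Eg'(\mathcal N)\}^2\vartheta^2 .$$

For $\vartheta\equiv1$ we have $Q(t)=b\min(t^{1/2},t^{-1/2})$. Theorems 3 and 4 apply, with $\kappa_-=\kappa_+$.

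EXAMPLE 2. In Example 1 take $\vartheta^2(t)$ proportional to $e^{-\lambda t}$, $\lambda>0$, so that importance decreases along the ordering. Let $x_0\approx1.256$ be the positive root of $e^x=1+2x$. Then $t^*=\min(1,x_0/\lambda)$. For $\lambda<x_0$, Theorems 3 and 4 apply. For $\lambda>x_0$ and $d_0\le n^{1-\epsilon}$, Theorem 2 shows that CV discards a limiting fraction $1-x_0/\lambda$ of the relevant covariates.

## 4. Discussion.

Our results do not contradict Theorem 5 of [18], which considers only bandwidths tending to zero. In Theorems 2 to 4, $\hat h^2\sim\hat d/12$, and a window holds of order $\sqrt{d_0\log n}$ points. To first order the rule then maximizes $B_d/\sqrt d$, a normalization familiar from the adaptive Neyman test of Fan [8].

Zhang suggested that consistency depends on whether the model has infinitely many parameters, rather than on the number of covariates. Theorem 4 marks the limit of that principle. The effective number of parameters, of order $n/k^*$, diverges, yet a random walk law of the AIC type returns.

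The bound belongs to the CV rule and not to the estimation problem. In Example 1, consider the last $j\le n$ for which $|n^{-1}\sum_iY_i(X_i(j)-\frac12)|$ exceeds a large multiple of $\sqrt{\log n/n}$. By Hoeffding's inequality, it is consistent for $d_0$ whenever $d_0\log n=o(n)$.

The proofs use translation invariance of the design and smoothness of the kernel. We make no claim about Gaussian or dependent covariates, trimming weights or rougher kernels, for which the exponent may differ. Values of $d_0$ bounded by a power of $\log n$ are also not treated.

## APPENDIX

We use the Efron–Stein inequality [2] and the inequalities of Burkholder and Rosenthal [10] in their standard forms.

PROOF OF LEMMA 1. Fix $(d,h)$ and let $w_{ij}$ be the weight of $Y_j$ in $\hat m_{d(-i)}(X_i)$. If $X_j$ is the $r$th nearest neighbor of $X_i$, then $w_{ij}\le1/r$.

Let $V_{ij}=V_{ji}$ be the distribution function of $\|U\|$ evaluated at $\|X_i-X_j\|$. For each $i$ these are iid uniform. By Chernoff's bound, outside an event of probability $O(n^2e^{-c\log^2n})$, the number of $j$ with $V_{ij}\le r\log^2n/n$ lies between $r$ and $2r\log^2n$, for all $i$ and $r\le N$. If $j$ has rank $r$ at $i$, then $i$ has rank at most $2r\log^2n$ at $j$. Hence $\sum_iw_{ij}\le C\log^3n$.

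Deleting observation $j$ changes the $i$th prediction by at most $Cw_{ij}$. Replacing it by an independent copy therefore changes $\hat\Gamma$ by at most $C_qn^{-1}\log^3n$ in $L^q$. Burkholder's inequality gives $\|Z\|_q\le C_qn^{-1/2}\log^3n$. Taking $q$ large proves the lemma on the grid $h^2\in n^{-16}\mathbb Z$.

Squared distances of two distinct pairs are independent, and each falls in a given interval of length $t$ with probability at most $C\sqrt t$. So, with probability $1-O(n^{-2})$, they are $3n^{-14}$-separated for every $d\le n$. Also $h\ge1/(2n)$ on $\Omega_n$. Moving $h^2$ to the grid then multiplies the kernel value of every pair, except possibly one, by $1+O(n^{-2})$. Both $\hat\Gamma$ and $R$ change by $O(1/n)$. □

PROOF OF (2.1). Put

$$M_r=\mathbf E(\mathcal N-z)_+^r=\Phi'(z)\int_0^\infty t^re^{-zt-t^2/2}\,dt .$$

Then $M_r\asymp p\zeta^{-r}$, $M_r'=-rM_{r-1}$, and $rM_{r-1}/M_r\sim z$ as $z\to\infty$. We have $k=NM_a^2/M_{2a}$ and $\ell=aM_{a-1}/M_a$, which give all the claims except those about $\ell'$.

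Differentiation gives $\ell'=1-\operatorname{Var}T$, where $T$ has density proportional to $t^ae^{-zt-t^2/2}$ on $t>0$. For a density $e^{-V}$ with $V''>0$, the variance is at most $\mathbf E(1/V'')$ (Brascamp and Lieb [3]). Thus $\operatorname{Var}T\le\mathbf E\{T^2/(a+T^2)\}$. This bound is continuous in $z$, is less than 1, and tends to 0. □

PRELIMINARIES. From now on $\sqrt{d_0}\le d\le n$ and $0\le z\le2\sqrt{\log n}$. Cramér's theorem for bounded summands (Petrov [13], Chapter VIII), with the Berry–Esseen bound for negative $s$, states that

$$\mathbf P(S_d>s)=\{1-\Phi(s)\}\big\{1+O\big((1+|s|)^3d^{-1/2}\big)\big\},\qquad s\le d^{1/6}.\tag{A.1}$$

So this range of $z$ covers $\Omega_n$ for these $d$, and wide values give pairs in $\Omega_n$. Log-concavity of $1-\Phi$, and Hoeffding's inequality beyond $d^{1/6}$, give

$$\mathbf P(S_d>z+t)\le Cpe^{-\zeta t}\quad\text{for all real }t.\tag{A.2}$$

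Let $G$ denote any function of the form

$$G(s)=Cp^{-1}\{1+\zeta(s-z)_+\}^C\,1\{s>z-C/\zeta\}.$$

By (A.2), $\mathbf EG^q(S_d)\le C_qp^{1-q}$ for $q\ge1$. Call $f\in C^r$ *$r$-regular* if $|f^{(i)}|\le\zeta^iG$ for $i\le r$. Since $a>5$, both $\psi$ and $\zeta^{-1}\partial_z\psi=\zeta^{-1}(\ell\psi-\psi')$ are 4-regular.

Let $\mathbb Z_d$ be the set of nonzero integer sequences supported in the first $d$ coordinates. Put $e_\omega(u)=e^{2\pi i\omega\cdot u}$ and $\pi_\omega=|\mathbf Em(X)e_\omega(X)|^2$. Let $c_\omega=\mathbf E\phi(U(l))e_\omega(U)$ if $\omega_l$ is the only nonzero entry of $\omega$, and $c_\omega=0$ otherwise. By Parseval's identity,

$$v_d=\sum_{\mathbb Z_d}\pi_\omega,\qquad B_d=\sum_{\mathbb Z_d}c_\omega\pi_\omega .\tag{A.3}$$

For $\omega\in\mathbb Z_d$, define

$$\nu_d^0f=\mathbf Ef(S_d),\quad \nu_d^\omega f=\sqrt d\,\mathbf Ef(S_d)e_\omega(U),\quad \nu_\infty^0f=\mathbf Ef(\mathcal N),\quad \nu_\infty^\omega f=c_\omega\mathbf Ef'(\mathcal N).$$

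LEMMA A.1. *Uniformly over $\omega\in\mathbb Z_d\cup\{0\}$:*

(i) *$\nu_d^\omega f=O^*(1)$ for $1$-regular $f$;*

(ii) *$(\nu_d^\omega-\nu_\infty^\omega)f=O^*(d^{-1/2})$ for $2$-regular $f$;*

(iii) *$(\nu_{d+1}^\omega-\nu_d^\omega)f=O^*(d^{-3/2})$ for $4$-regular $f$.*

PROOF. For $\omega=0$, write $\nu_d^0f=\int f'(s)\mathbf P(S_d>s)\,ds$. Use (A.1) for $s\le d^{1/6}$ and (A.2) beyond. This gives (i) and (ii), and needs only 1-regularity.

If $\omega_l\ne0$, put $S'=S_d-\phi(U(l))/\sqrt d$. Then $\mathbf Ef(S')e_\omega(U)=0$, and (i) follows from the mean value theorem. Expand $f(S_d)$ one order further about $S'$, integrate over $U(l)$, and replace $f'(S')$ by $f'(S_d)$. This gives

$$\nu_d^\omega f=\mathbf E\big[\phi(U(l))e^{2\pi i\omega_lU(l)}\big]\,\mathbf E\big[f'(S_d)e_{\omega'}(U)\big]+O^*(d^{-1/2}),$$

where $\omega'$ is $\omega$ with its $l$th entry set to zero. If $\omega'=0$, use the first paragraph. Otherwise apply (i) to $f'/\zeta$. This proves (ii).

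For (iii), let $Pf(s)=\mathbf Ef\big(\{\sqrt d\,s+\phi(U(1))\}/\sqrt{d+1}\big)$ and $\mathcal Lf=f''-sf'$. Taylor's formula, applied to $f$ and to $f'$, gives

$$Pf=f+\mathcal Lf/(2d)+d^{-3/2}g,$$

where $g$ is $O^*(1)$ times a 1-regular function. Similarly, $\mathcal Lf$ is $O^*(1)$ times a 2-regular function. We have $\nu_{d+1}^0f=\nu_d^0Pf$, and $\nu_{d+1}^\omega f=(1+1/d)^{1/2}\nu_d^\omega Pf$ for $\omega\ne0$. By (i) and (ii), up to $O^*(d^{-3/2})$ the differences in (iii) are

$$\frac{\mathbf E\mathcal Lf(\mathcal N)}{2d}\qquad\text{and}\qquad\frac{c_\omega\mathbf E(f+\mathcal Lf)'(\mathcal N)}{2d}.$$

Since $(f+\mathcal Lf)'=\mathcal L(f')$, both vanish by Gaussian integration by parts. □

A SMOOTH VERSION OF THE CRITERION. Fix a smooth function $\chi$, bounded together with each derivative, with $\chi(x)=1/x$ for $x\ge\frac12$. For an even function $H$ of $U$, put

$$A_i[H]=\frac1N\sum_{j\ne i}H(X_j-X_i)Y_j,\qquad D_i[H]=\frac1N\sum_{j\ne i}H(X_j-X_i),$$

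$$\Gamma(H)=\frac1n\sum_i\big\{-2Y_iA_i\chi(D_i)+A_i^2\chi^2(D_i)\big\}.$$

The residuals $Y_i-A_i/D_i$ are unchanged by a shift of the responses. Whenever $\Gamma$ is used, we therefore take $Y$ and $m$ to be centered. Write $\psi_d=\psi(S_d)$. We claim that, for every $M$,

$$\Big\|\sup_{d,\ z\text{ wide}}\big|\hat\Gamma(d,z)-\Gamma(\psi_d)\big|\Big\|_2=O(n^{-M}).\tag{A.4}$$

The lower-tail Bernstein inequality for nonnegative variables gives $\mathbf P(D_i[\psi_d]<\frac34)\le e^{-ck}$, and $k/\log n\to\infty$. Since $M_aD_i$ is monotone in $z$, a grid of mesh $1/n$ shows that all $D_i\ge\frac12$ outside an event of probability $O(n^{-2M})$. The normalizing constant of $K$ is at least the reciprocal volume of the unit ball, which exceeds every power of $n$. The added 1 in the denominator of $\hat m_{d(-i)}$ is therefore negligible when $D_i\ge\frac12$. Both criteria are bounded, so (A.4) follows. For wide $z$ we now work with $\Gamma(\psi_d)$.

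PROOF OF LEMMA 2. No predictor based on $d$ coordinates has error below $v-v_d$, so $R\ge-v_d$. For the rest, consider prediction at an independent point $X_0$ from $N$ observations. The weights $w_j$ are functions of the $U_j=X_j-X_0$, which are iid uniform and independent of $X_0$.

(i) Let $\bar w(s)=N\mathbf E[w_1\mid S_d(U_1)=s]$. This function is nondecreasing, vanishes for $s\le z$, is at most $N$, and has $\mathbf E\bar w(S_d)\le1$. Expanding the squared error about $\mathbf EY$ gives

$$R\ge\sigma^2\mathbf E\sum_jw_j^2-2\sum_{\mathbb Z_d}\pi_\omega\mathbf E\bar w(S_d)e_\omega(U).$$

With probability at least $c$, some $S_d(U_j)$ exceeds $z+1/\zeta$, and then $\sum w_j\ge\frac12$. The expected number of nonzero weights is at most $Cnp$. By the Cauchy–Schwarz inequality, $\mathbf E\sum w_j^2\ge c/(np)\ge cd_0^{-1/4}$.

Next remove from $S_d$ a coordinate with $\omega_l\ne0$. By (A.1), for $s\ge0$,

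$$|\mathbf E1\{S_d>s\}e_\omega(U)|\le\mathbf P\big(|S_d-s|\le Cd^{-1/2}\big)\le C(\log n)^{3/2}d^{-1/2}\mathbf P(S_d>s)+n^{-3}.$$

The term $n^{-3}$ covers $s>3\sqrt{\log n}$. Integrating against $d\bar w(s)$ bounds the sum over $\omega$ by $Cv_d(\log n)^{3/2}d^{-1/2}=o(d_0^{-1/4})$.

(ii) Now $w_j=N^{-1}\psi(s_j)\chi(D)$, where $s_j=S_d(U_j)$ and $D=N^{-1}\sum\psi(s_j)$. Averaging first over $X_0$ and the errors gives the exact formula

$$\mathbf E\Gamma(\psi_d)=\frac vkV_d+\sum_{\mathbb Z_d}\pi_\omega\Big(-\frac{2\lambda_d^\omega}{\sqrt d}+\frac{\gamma_d^\omega}d\Big).\tag{A.5}$$

Here $V_d$, $\lambda_d^\omega$ and $\gamma_d^\omega$ are the integrals of

$$\frac kN\psi^2(s_1)\chi^2(D),\qquad\psi(s_1)\chi(D),\qquad\Big(1-\frac1N\Big)\psi(s_1)\psi(s_2)\chi^2(D),$$

respectively. The variable $s_1$ in $\lambda_d^\omega$, and $s_1,s_2$ in $\gamma_d^\omega$, are integrated against $\nu_d^\omega=\nu_d^{-\omega}$. All other variables are integrated against $\nu_d^0$.

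Call a variable *leading* if it appears outside $D$. Consider a mixed derivative of one of the integrands, of bounded total order and of order at most 4 in each variable. Since $Np\ge1$, it is bounded by $O^*(1)$ times a product of factors. There is a factor $G(s_j)$ for each leading variable, and $G(s_j)/N$ for each other variable that is differentiated.

Integrate out all variables but $s_j$, using Lemma A.1(i) for the leading ones. If $s_j$ is leading, what remains is $O^*(1)$ times a 4-regular function. Otherwise it is a constant plus $O^*(1/N)$ times such a function. Constants cancel in a difference of probability measures. Replacing the measures one at a time, as in Lindeberg's method, therefore shows that each of $V_d,\lambda_d^\omega,\gamma_d^\omega$

- is $O^*(1)$;
- changes by $O^*(d^{-3/2})$ when $d$ becomes $d+1$;
- changes by $O^*(d^{-1/2})$ when $d$ becomes $\infty$.

For Gaussian $s_j$, we have $\mathbf E[|D-1|\mid s_1]\le(1+\psi(s_1))/N+k^{-1/2}$. Hence $V_\infty=1+O(k^{-1/2})$. Also $\lambda_\infty^\omega=c_\omega\Lambda$, where

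$$\Lambda=\mathbf E\,\partial_{s_1}\{\psi(s_1)\chi(D)\}=\ell+O^*(k^{-1/2}).$$

Substituting in (A.5) and using (A.3) gives (2.2). For (2.3), difference (A.5). Apart from the main term, the first term of (A.5) contributes $O^*(k^{-1}d^{-3/2})$ and the frequencies in $\mathbb Z_d$ contribute $O^*(d^{-2})$. The new frequencies have mass $v_{d+1}-v_d$ and contribute $O^*(1/d)$ times this mass. □

We turn to fluctuations. Let $(np)^{-1/2}\le\alpha\le1$. Say that an even function $H$ has *size* $\eta$ if

$$\mathbf E|H(U)|^q\le C_q\eta^qp^{1-q}\quad(q\ge1),\qquad\|H*m\|_3\le C\alpha\eta,$$

where $*$ is convolution on the torus. The next lemma holds for any bounded response that is a function of $(X,\varepsilon)$, with $m$ its regression function.

LEMMA A.2. *Let $H_0$ have size $1$ and $H_1,\ldots,H_r$ have sizes $\eta_1,\ldots,\eta_r$, where $0\le r\le3$. The directional derivative $\Gamma^{(r)}(H_0)[H_1,\ldots,H_r]$ has standard deviation at most $C\alpha n^{-1/2}\eta_1\cdots\eta_r$.*

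PROOF. By linearity take all $\eta_t=1$. Let $W_i$ be the vector of all $A_i[H_t]$ and $D_i[H_t]-\mathbf EH_t$. Rosenthal's inequality, given $X_i$, yields

$$\|W_i\|_3\le C\alpha,\qquad\|W_i\|_q\le C_q\quad\text{for all }q.\tag{A.6}$$

Each term of the $i$th summand is $Y_iA_i[H_t]$ or $A_i[H_t]A_i[H_u]$, times a smooth function of the $D_i$'s with polynomially bounded derivatives. The part linear in $W_i$ thus gives bounded multiples of the $U$-statistics $n^{-1}\sum Y_iA_i[H_t]$. Their variances are at most

$$C\big(\|H_t*m\|_2^2/n+\mathbf EH_t^2/n^2\big)\le C\alpha^2/n .$$

The rest is $T=n^{-1}\sum F(Y_i,W_i)$, where $|F|+|\nabla_wF|\le|w|\,\Pi(|w|)$ and $\Pi(x)=C(1+x)^C$. Let primes denote omission of all terms involving observation 1. For $i>1$, put

$$\epsilon_i=\frac1N\sum_t|H_t(X_1-X_i)|,\qquad u_i=\epsilon_i\Pi(\epsilon_i),\qquad\Theta_i=(|W_i'|+\epsilon_i)\Pi(|W_i'|).$$

Then

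$$n|T-T'|\le|W_1|\Pi(|W_1|)+C\sum_{i>1}u_i\Theta_i .$$

The first term has $L^2$ norm $O(\alpha)$, by (A.6). The $\epsilon_i$ are iid, with $N\mathbf E\epsilon_i^q\le C_q(np)^{1-q}$. So $\sum u_i$ has bounded moments of all orders. Moreover, $\epsilon_i$ is independent of $W_i'$, which also satisfies (A.6). Hence $\mathbf E\sum u_i\Theta_i^{5/2}\le C\alpha^{5/2}$. Two applications of Hölder's inequality give

$$\mathbf E\Big(\sum u_i\Theta_i\Big)^2\le\Big\{\mathbf E\Big(\sum u_i\Big)^6\Big\}^{1/5}\Big\{\mathbf E\sum u_i\Theta_i^{5/2}\Big\}^{4/5}\le C\alpha^2 .$$

By the Efron–Stein inequality, $\operatorname{Var}T\le n\mathbf E(T-T')^2\le C\alpha^2/n$. □

SIZES OF THE KERNELS. Unless stated otherwise, take $z$ wide and

$$\alpha=(np)^{-1/2}+(1+z)^Cd_0^{-1/3},$$

with $C$ large. Since $\|H*m\|_3^3\le\|H*m\|_2^2\,\|H*m\|_\infty$, the second size condition follows from the first together with

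$$\|H*m\|_2=O^*(\eta d_0^{-1/2}).\tag{A.7}$$

Let $f$ be 4-regular and $d_0/2\le d<d'\le2d_0$. By Lemma A.1(i), $f(S_d)$ and $f(S_{d'})$ have size 1. We claim that if $v_{d'}-v_d\le C(d'-d)/d_0$, then

$$H=f(S_{d'})-f(S_d)\quad\text{has size}\quad\eta=\zeta\sqrt{(d'-d)/d_0}.\tag{A.8}$$

By Lemma A.1, the Fourier coefficients of $H$ are $O^*((d'-d)d_0^{-3/2})$ on $\mathbb Z_d$ and $O^*(d_0^{-1/2})$ on $\mathbb Z_{d'}\setminus\mathbb Z_d$. This gives (A.7).

The moment condition is immediate if $\eta\ge1$. Otherwise write $S_{d'}=\theta S_d+T$, where $\theta=\sqrt{d/d'}$ and $T$ is independent of $S_d$. The variable $\zeta T/\eta$ is uniformly sub-Gaussian. The mean value theorem and the monotonicity of $G$ give

$$|H|\le C\sum_{S\in\{S_d,S_{d'}\}}\zeta\{(1-\theta)|S|+|T|\}\,G(S).$$

On the support of $G$, we have $\zeta(1-\theta)|S|\le C\eta^2\{1+\zeta(S-z)_+\}$. Given $T$, both $S_d$ and $S_{d'}$ satisfy (A.2) with an extra factor $e^{\zeta|T|}$. Taking moments, first given $T$, proves (A.8).

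To pass from a single $z$ to a cell $I$, we use

$$\sup_I|F|\le|F(z_0)|+\int_I|\partial_zF|\,dz,\qquad z_0\in I.\tag{A.9}$$

Since $\zeta^{-1}\partial_z\psi$ is 4-regular, differentiation in $z$ multiplies each bound obtained below from Lemma A.2 or (A.6) by $C\zeta$. As $|I|\le C/\zeta$, those bounds also hold for suprema over cells.

PROOF OF LEMMA 3. Define

$$\xi_l=\Gamma'(\psi_d)\big[d^{-1/2}\psi'(S_d)\phi(U(d+l))\big]=\sum_{i<j}g_{ij}\,\phi\big(X_i(d+l)-X_j(d+l)\big).$$

The $g_{ij}$ are $\mathcal F$-measurable and do not depend on $l$. Each factor $\phi$ has mean zero given either of its two variables. So the $\xi_l$ are conditionally iid and centered, with $s^2=\sum g_{ij}^2$. Burkholder's inequality, applied in $j$ and then in $i$, bounds the fourth moment by $Cs^4$.

(i) Write $H=\psi_{d+j}-\psi_d=H_1+H_2$, where $H_1=d^{-1/2}\psi'(S_d)\sum_{l\le j}\phi(U(d+l))$. By (A.8), $H$ has size $O^*(d^{-1/2})$. Taylor's formula gives $H_2=O^*(G(S_d)/d)$. Also $H_1*m=0$, so Lemma A.1 gives $\|H_2*m\|_2=\|H*m\|_2=O^*(d^{-3/2})$. Hence $H_2$ has size $O^*(1/d)$. Now

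$$\Gamma(\psi_{d+j})-\Gamma(\psi_d)-\sum_{l\le j}\xi_l=\Gamma'(\psi_d)[H_2]+\int_0^1(1-t)\,\Gamma''(\psi_d+tH)[H,H]\,dt .$$

By Lemma A.2 and (A.9), the supremum over a cell of the absolute value of the centered right side has $L^2$ norm $O^*(\alpha n^{-1/2}/d)$. Likewise $\|\sup_I|Z(d,z)|\|_2\le C\alpha n^{-1/2}$. Divided by $\tau$ and by $\tau d/\zeta^2$ respectively, both bounds are

$$O^*\big(\alpha\sqrt{k/d}\big)=O^*\big(d^{-1/2}+n^{1/2}d^{-5/6}\big)=O^*(n^{-1/18}).$$

A union bound over $O(\log n)$ cells proves (i).

(ii) Write $S_{ij}=S_d(X_j-X_i)$. The $i$th summand of $\Gamma$ contributes to $g_{ij}$ the amount

$$-\frac{2\psi'(S_{ij})}{nN\sqrt d}\{Y_i-A_i\chi(D_i)\}\{Y_j\chi(D_i)+A_i\chi'(D_i)\},$$

with $A_i,D_i$ evaluated at $\psi_d$. The $j$th summand contributes symmetrically. Since $|A_i|\le CD_i$, the product of the braces is $Y_iY_j+O(\delta_i)$ on a cell $I$, where

$$\delta_i=1\wedge\sup_I(|A_i|+|D_i-1|).$$

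By (A.6), (A.9) and Lemma A.1(ii), $\|\delta_i^2\|_2\le\|\delta_i\|_2\le C\alpha$. Also $\|\sum_j\sup_I\psi'(S_{ij})^2\|_2\le C\zeta^2n/p$. Put $g_{ij}^0=-4Y_iY_j\psi'(S_{ij})/(nN\sqrt d)$. The Cauchy–Schwarz inequality gives

$$\mathbf E\sup_I\sum_{i<j}(g_{ij}-g_{ij}^0)^2\le C\alpha\tau^2 .\tag{A.10}$$

As $\alpha\le n^{-c}$, we may replace $g$ by $g^0$ in proving (ii) and (iii).

Let $z_I=\max I+1/\zeta$. On $I$ we have $\psi'(s)\ge c\zeta p^{-1}1\{s>z_I\}$. The $U$-statistic $\sum_{i<j}Y_i^2Y_j^21\{S_{ij}>z_I\}$ has mean at least $c\sigma^4n^2p$ and variance $O(n^3p^2+n^2p)$. Thus $\inf_I\sum(g_{ij}^0)^2\ge c\tau^2$ with probability $1-O(1/n)$. A union bound proves (ii).

(iii) With probability tending to 1, all $S_{ij}\le3\sqrt{\log n}$, and for every wide $z$ the graph $\{S_{ij}>z\}$ has degrees at most $Ck$. The second fact follows from Chernoff's bound at the left endpoints of the cells. Then $|g_{ij}^0|\le\tau(nk)^{-1/2}\log^Cn$, so each observation's share of the conditional variance is $O(n^{-1}\log^Cn)$.

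Index the terms of the fourth moment by multigraphs with four edges. A term vanishes if some vertex has degree 1. Pairs of disjoint double edges contribute $(3+o(1))\{\sum(g_{ij}^0)^2\}^2$. All remaining multigraphs are connected and have at most four vertices. There are $O(nk^3)$ of them, and they contribute $O(\tau^4kn^{-1}\log^Cn)=o(\tau^4)$.

By de Jong [6], Theorem 2.1, a sum of degenerate pairwise terms in independent variables is asymptotically normal if the largest share of the variance tends to 0 and the kurtosis tends to 3. Our bounds are uniform in $z$, so (iii) follows. □

PROOF OF LEMMA 4. Here $\alpha\le Ck^{-1/2}$, and (E) ensures that (A.8) applies to $H=\psi_{d'}-\psi_d$. We have

$$\Gamma(\psi_{d'})-\Gamma(\psi_d)=\int_0^1\Gamma'(\psi_d+tH)[H]\,dt,$$

and the convex combinations $\psi_d+tH$ have size 1. By Lemma A.2, this difference has standard deviation at most $C\tau|d-d'|^{1/2}$. Its $z$-derivative has standard deviation at most $C\zeta\tau|d-d'|^{1/2}$. Integrating the centered derivative as in (A.9) gives both assertions. □

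PROOF OF LEMMA 5. Put $d=d_0-J$ and $Y^-=m_d(X)+\varepsilon$. By (E), the responses $y_\pm=Y+Y^-\pm\sqrt{d_0}\,(Y-Y^-)$ are bounded. Since $\Gamma$ is a quadratic form in the responses,

$$\Gamma(H;Y)-\Gamma(H;Y^-)=\frac{\Gamma(H;y_+)-\Gamma(H;y_-)}{4\sqrt{d_0}} .$$

Apply Lemma A.2 to $y_\pm$ with $\alpha=1$, for which the second size condition follows from the first. Replacing $Y$ by $Y^-$ changes each centered increment by $O_p(\zeta d_0^{-1}n^{-1/2})$. This is $o_p(\tau)$, because $k=o(d_0)$.

Lemma 3, applied to $Y^-$ with $2J$ steps, now gives joint normality and independence once $s^2$ is identified. By (A.10), it suffices to consider $\sum(g_{ij}^0)^2$. This is a $U$-statistic with relative variance $O(1/n)$. Expand $\mathbf E[(Y^-)^2\mid X]$ in a Fourier series and apply Lemma A.1 to $p\zeta^{-2}(\psi')^2$. The nonzero frequencies contribute a relative error $O^*(d^{-1/2})$, so the mean is asymptotic to $8v^2\mathbf E\psi'(\mathcal N)^2/(n^2d_0)$. Finally,

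$$\mathbf E\psi'(\mathcal N)^2=\frac Nk\,\frac{a^2M_{2a-2}}{M_{2a}}\sim\frac nk\,\frac{az^2}{2(2a-1)} .$$

Hence $s^2/(v\tau)^2\to4a/(2a-1)$ in probability. □
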